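# Layer Truncation Simplifies the Losslessness Proof of Layer Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding speeds up a language model by checking many drafted tokens at once, and it is called lossless when the output still follows the target distribution. Layer Verification (LV), due to Cha, Cho and Yun (2026), scores the nodes of a draft tree and then selects an accepted path in a sweep toward the root. Their main theorem says that this sweep is lossless whenever the scores satisfy a flow constraint. We give a short, self-contained proof by **layer truncation**: deleting the deepest layer of the tree does not change the distribution of the generated text, once that text is continued with the target model. After all drafted layers are deleted, what remains is ordinary target sampling. The only calculation is the one that justifies single-token speculative sampling. The proof covers the general form of the theorem, in which a score may depend on the whole draft up to its depth, and it needs no independence between branches.

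## 1. Introduction

An autoregressive language model normally spends one forward pass on each token. Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) lets a cheap model draft several tokens, which the target model then evaluates together. A verification rule keeps part of the draft and appends one corrected token. For a single drafted token, correctness takes one line: the accepted mass and the corrected mass add up to the target mass.

Rules that verify a whole draft jointly are harder to analyze, because the fate of an early token depends on later ones. Examples are Block Verification (BV) for chains (Sun et al., 2025) and Layer Verification (LV) for trees (Cha et al., 2026). LV has a forward stage, which assigns scores to nodes, and a backward stage, which samples the output. Theorem 4.3 of Cha et al. states that the backward stage is lossless for all scores satisfying a flow constraint.

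We show that the one-line calculation is enough for this theorem too. It suffices to compare LV on a tree with LV on the same tree minus its last layer. The algorithm and the theorem belong to Cha et al.; our contributions concern the proof:

- We prove the theorem under its original flow constraint, using one induction on the depth and one cancellation (Thm. 4.3).
- We obtain as a corollary that such scores are the probabilities of lying on the accepted path (Cor. 4.4). The original losslessness argument takes this fact as an input.

For completeness, we also treat repeated rounds (Cor. 4.5) and check that the forward stage meets the constraint whenever its single-step verifier is lossless (Prop. 4.6).

### 1.1. Significance of Truncating the Draft

The only earlier proof of the theorem that we know is the original one (Cha et al., 2026, Appx. F). It has two parts. The first inducts on the position in the output. It splits the probability of a string into three cases according to the accepted depth, and expands these as expectations over draft trees. This uses the scores as true inclusion probabilities. The second part connects those probabilities to the algorithm's acceptance rates through a recurrence between layers. The proof for BV, the chain case, has the same two parts (Sun et al., 2025).

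Truncation needs neither part. We never compute the probability of an output string, and we never compute the probability of getting past more than one layer.

The closest precedent in method is the analysis of UniVer (Weng et al., 2026, Thm. 4), which inducts by removing the children of one deepest parent. That theorem concerns a different sampling stage, a post-order traversal, and assumes conditional independence between branches. Our observation is that in LV an entire layer can be removed at once, with every remaining score left as it is. Appx. B gives further credits.

## 2. Overview of Problem Settings

**Vocabulary and Target Distribution.** Let $\Sigma$ be a finite vocabulary. We fix a prompt and omit it from the notation. The target model gives a next-token distribution $q(\cdot\mid s)$ for each string $s$, and $q(z_{1:n})=\prod_{i\le n}q(z_i\mid z_{<i})$. The end-of-string symbol is treated as a token that $q$ repeats forever once it appears.

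**Draft Trees.** A draft is a random rooted tree of bounded size with layers $\mathcal L_0=\{0\},\mathcal L_1,\dots,\mathcal L_H$. Each non-root node $v$ carries a token $X_v$. We write $\mathsf{Ch}[v]$ for the children of $v$, $S_v$ for the string on the path from the root to $v$, and $q_v=q(\cdot\mid S_v)$. The string $S_0$ is empty. Let $\mathcal D_t$ be the draft up to depth $t$, including its tokens. The distribution of the draft is arbitrary: tokens may repeat, branches may be dependent, and the shape may be random.

**Losslessness.** A verifier returns a node $v$ and a corrected token $y$, and so emits the string $S_vy$. Its *completed output* $Z_1Z_2\cdots$ is this string continued by sampling from $q$. The verifier is *lossless* if

$$\Pr[Z_{1:n}=z]=q(z)\qquad\text{for all } n\ge1,\ z\in\Sigma^n .$$

The probability is over the draft, the verifier and the continuation.

## 3. Truncation Perspective on Verifiers

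This section motivates the proof, which is given in full in Sec. 4.1.

### 3.1. Single-Step Drafts

Suppose a one-step verifier drafts and accepts the token $y$ with probability $f(y)\le q(y)$. Let $F=\sum_y f(y)<1$. On rejection, the verifier samples from $(q-f)/(1-F)$. It therefore emits $y$ with probability

$$f(y)+(1-F)\cdot\frac{q(y)-f(y)}{1-F}=q(y).$$

This is the calculation of Leviathan et al. (2023) and Chen et al. (2023). We read it as saying that a draft of depth one gives the same distribution as a draft of depth zero.

### 3.2. Multi-Step Drafts

A backward sweep reaches layer $t$ only after declining to stop at every deeper layer. The probability of this is the expectation of a product of dependent ratios, which is the obstacle to repeating the calculation above.

There is no such obstacle when only one layer lies below layer $t$. The calculation then applies directly and merges the last two layers into one. For LV, the merged procedure is again LV, on a shallower tree. So this easy case is the only one we need.

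## 4. Losslessness of Layer Verification

### 4.1. Backward Sampling Stage

We first recall the sampling stage. We use the general scores of Cha et al. (2026, Defn. F.1 and Assum. F.3), which include the locally dependent scores of their main text. Only their numerical properties are assumed.

**Definition 4.1 (Scores and Flows).** A *scoring* assigns to each $v\in\mathcal L_t$ a number $\mathsf a_v\ge0$, determined by $\mathcal D_t$, such that $\mathsf a_0=1$ and $\sum_{v\in\mathcal L_t}\mathsf a_v\le1$ for every $t$. The *outgoing flow* of $v\in\mathcal L_t$ and the total flow of its layer are

$$\mathsf{flow}_v(y)=\mathbb E\Big[\sum_{w\in\mathsf{Ch}[v]}\mathsf a_w\,\mathbb 1[X_w=y]\ \Big|\ \mathcal D_t\Big],\qquad F_t=\sum_{v\in\mathcal L_t}\sum_{y\in\Sigma}\mathsf{flow}_v(y). \tag{1}$$

**Assumption 4.2 (Flow Constraint).** For every node $v$ and token $y$, we have $\mathsf{flow}_v(y)\le\mathsf a_v\,q_v(y)$.

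The acceptance rate and residual distribution at $v\in\mathcal L_t$ are

$$\mathsf h_v=\frac{\mathsf a_v-\sum_{x}\mathsf{flow}_v(x)}{1-F_t},\qquad p_v^{\mathsf{res}}(y)=\frac{\mathsf a_vq_v(y)-\mathsf{flow}_v(y)}{\mathsf a_v-\sum_x\mathsf{flow}_v(x)}. \tag{2}$$

> **Algorithm 1** Backward Sampling Stage of LV (Cha et al., 2026, Alg. 2)
>
> For $t=H,H-1,\dots,0$, using fresh randomness at each step:
>
> 1. Select at most one node of $\mathcal L_t$, choosing $v$ with probability $\mathsf h_v$.
> 2. If $v$ was selected, draw $y\sim p_v^{\mathsf{res}}$, return $(v,y)$ and stop.

Under Assum. 4.2, we have $F_t\le\sum_{v\in\mathcal L_t}\mathsf a_v\le1$. If $F_t<1$, the rates in layer $t$ are nonnegative and sum to at most one, with equality at the root. Also, $p_v^{\mathsf{res}}$ is a distribution whenever $\mathsf h_v>0$.

If $F_t=1$, then Assum. 4.2 holds with equality throughout layer $t$, and Eqn. (2) reads $0/0$. For definiteness, such a step returns the root and a token from $q_0$. It is executed with probability zero (Cor. 4.4).

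**Theorem 4.3 (Losslessness of LV; Cha et al., 2026).** *For every scoring that satisfies Assum. 4.2, Alg. 1 is lossless.*

**Proof.** Let $\mathrm{LV}_t$ be Alg. 1 run on the truncated draft $\mathcal D_t$ with the same scores. Truncation sets the flows of layer $t$ to zero and leaves the steps at layers $0,\dots,t-1$ unchanged. By Eqn. (2), the first step of $\mathrm{LV}_t$ therefore selects $v\in\mathcal L_t$ with probability $\mathsf a_v$ and draws the corrected token from $q_v$. We show by induction that each $\mathrm{LV}_t$ is lossless. The case $t=H$ is the theorem.

*Base case: $t=0$.* $\mathrm{LV}_0$ selects the root and samples from $q$.

*Inductive case: $t\to t+1$.* Condition on $\mathcal D_t$. The steps at layers $0,\dots,t$ then have fixed parameters and use fresh randomness, so they are independent of what happens at layer $t+1$. For $v\in\mathcal L_t$ and $y\in\Sigma$, there are two ways for $\mathrm{LV}_{t+1}$ to accept $v$ and emit $y$ next.

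1. *It selects a child of $v$ that carries $y$.* Each child $w$ is selected with probability $\mathsf a_w$, so by Eqn. (1) this has probability $\mathsf{flow}_v(y)$.
2. *It reaches layer $t$ and returns $(v,y)$.* Summing the first case over all $v$ and $y$ shows that layer $t$ is reached with probability $1-F_t$. So this has probability
$$(1-F_t)\,\mathsf h_v\,p_v^{\mathsf{res}}(y)=\mathsf a_vq_v(y)-\mathsf{flow}_v(y).$$
If $F_t=1$ or $\mathsf h_v=0$, both the probability and the right-hand side are zero.

The two probabilities add up to $\mathsf a_vq_v(y)$. In both cases everything after $S_vy$ is sampled from $q$, including the corrected token in the first case. This is exactly what $\mathrm{LV}_t$ does in its first step: with probability $\mathsf a_vq_v(y)$ it returns $(v,y)$, and $S_vy$ is continued from $q$.

With the remaining probability, which is zero if $t=0$, both procedures move on to layer $t-1$. From there they are identical. Hence their completed outputs have the same distribution. ∎

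Two consequences follow, and neither was used above. Their proofs are in Appx. C.

**Corollary 4.4 (Scores Are Inclusion Probabilities).** *Under the hypotheses of Thm. 4.3, given $\mathcal D_t$, a node $v\in\mathcal L_t$ lies on the accepted path with probability $\mathsf a_v$. A layer with $F_t=1$ is almost surely not reached.*

**Corollary 4.5 (Repeated Rounds).** *Suppose a decoder repeatedly drafts a tree after the current text and appends the string emitted by Alg. 1. If the hypotheses of Thm. 4.3 hold in each round, conditionally on the earlier rounds, then the decoded text has the target distribution.*

### 4.2. Forward Scoring Stage

We now recall how Cha et al. (2026, Alg. 1) construct the scores. Here the number of children of each $v\in\mathcal L_t$ is determined by $\mathcal D_t$, as it is for a fixed tree shape. Let $P_v$ be the distribution of the tuple $X_{\mathsf{Ch}[v]}$ given $\mathcal D_t$.

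A *single-step verifier* is given a tuple distribution $P$, a target distribution $r$ and a tuple $x\sim P$. It either accepts one token of $x$ or outputs a correction. It is lossless if its output always has distribution $r$. Let $\pi(y\mid x)$ be its probability of accepting $y$, which is zero unless $y$ occurs in $x$. At most one token is accepted, and an accepted token is the output. So a lossless verifier satisfies

$$\sum_y\pi(y\mid x)\le1,\qquad \sum_xP(x)\,\pi(y\mid x)\le r(y). \tag{3}$$

The forward stage starts from $\mathsf a_0=1$. Once layer $t$ is scored, let $A_t$ be the total score of its non-leaf nodes. If $A_t=0$, the next layer receives zero scores. Otherwise, for each non-leaf $v\in\mathcal L_t$, apply the single-step verifier to $P_v$ and the target that puts mass $A_tq_v(y)$ on each $y\in\Sigma$ and mass $1-A_t$ on a dummy token that is never drafted. With $\pi_v$ the resulting acceptance probabilities, set

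$$\mathsf a_w=\frac{\mathsf a_v}{A_t}\cdot\frac{\pi_v(X_w\mid X_{\mathsf{Ch}[v]})}{\#\{w'\in\mathsf{Ch}[v]:X_{w'}=X_w\}}\qquad(w\in\mathsf{Ch}[v]). \tag{4}$$

The local flow $f_v(x\to y)$ in their pseudocode is $P_v(x)\,\pi_v(y\mid x)$.

**Proposition 4.6 (Lifting; Cha et al., 2026).** *In this setting, if the single-step verifier is lossless, then Eqn. (4) defines a scoring that satisfies Assum. 4.2. The resulting tree verifier is therefore lossless. (See Appx. C.3 for the proof.)*

**Remark.** On a chain with draft conditionals $p_t$, take $\mathsf a_{t+1}=\min\{1,\ \mathsf a_tq_t(X_{t+1})/p_t(X_{t+1})\}$. Then $\mathsf{flow}_t(y)=\min\{p_t(y),\ \mathsf a_tq_t(y)\}$ for $t<H$, so Assum. 4.2 holds. Eqn. (2) becomes the acceptance and residual rule of BV. Thus the same proof shows that BV is lossless, without the acceptance-probability lemma of Sun et al. (2025).

## 5. Conclusion

Under the flow constraint, the last two steps of LV's tree, at layers $t+1$ and $t$, together have the same effect on the completed output as one step on the tree truncated at depth $t$. Repeating this reduction leads to plain target sampling. The losslessness of LV therefore rests on the same identity as that of single-token speculative sampling.

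## A. Limitations

Like the original theorem, Thm. 4.3 requires the flows in Eqn. (1) to be exact. Allowing an arbitrary draft distribution does not make them cheap to compute. We address losslessness only, and make no claim about acceptance length or running time.

## B. Related Work

### B.1. Proofs for Single-Step and Chain Verifiers

The identity in Sec. 3.1 is the standard correctness argument for speculative sampling (Leviathan et al., 2023; Chen et al., 2023). Completing an output with target samples, and passing from one round to many, both appear in Sun et al. (2025, Lemma 2). Our Cor. 4.5 is that standard step.

For BV, Sun et al. identify the probability of keeping each drafted prefix (their Lemma 3) and then induct on the output position. Zhao & Chen (2026, Appx. B) treat BV for drafters with auxiliary randomness. They also begin by establishing conditional survival probabilities through a backward induction. In our approach, the corresponding statement is Cor. 4.4, which comes after losslessness. The Tree Monte Carlo framework of Hu & Huang (2024) is related in spirit, since it obtains a chain verifier from unbiased operations on distributions over the tree of strings.

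### B.2. Proofs for Tree Verifiers

Induction on the draft tree is not new. Weng et al. (2025) analyze Traversal Verification by induction on the number of descendants, using the self-similarity of the traversal. Weng et al. (2026, Appx. D.2) use the pruning induction described in Sec. 1.1. Both works study node-by-node traversals, whereas LV makes one joint choice for each layer. The scores, flows, acceptance rates and residual distributions used here are all taken from Cha et al. (2026).

## C. Deferred Proofs

### C.1. Scores Are Inclusion Probabilities

**Proof of Cor. 4.4.** Condition on $\mathcal D_s$, and fix $u\in\mathcal L_s$ and $s\le t<H$. By the inductive case of Thm. 4.3, given $\mathcal D_t$, both $\mathrm{LV}_{t+1}$ and $\mathrm{LV}_t$ accept a path through $v\in\mathcal L_t$ with probability $\sum_y\mathsf a_vq_v(y)=\mathsf a_v$. Whether that path contains $u$ depends only on $v$. If no such $v$ is accepted, the two procedures continue identically. So they include $u$ with the same probability given $\mathcal D_t$, and hence given $\mathcal D_s$. It follows that $\mathrm{LV}_H$ includes $u$ with the same probability as $\mathrm{LV}_s$, namely $\mathsf a_u$.

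For the second claim, note that $F_H=0$. A layer $t<H$ is reached only if the accepted path misses $\mathcal L_{t+1}$. By the first claim, given $\mathcal D_t$, this has probability

$$1-\mathbb E\Big[\sum_{w\in\mathcal L_{t+1}}\mathsf a_w\ \Big|\ \mathcal D_t\Big]=1-F_t .\qquad∎$$

### C.2. Repeated Rounds Are Lossless

**Proof of Cor. 4.5.** If the decoder halts at the end-of-string symbol, extend it by rounds of depth zero. Let $Z^{(k)}$ be the sequence obtained by running $k$ rounds and then sampling from $q$. Conditioning on the first $k-1$ rounds and applying Thm. 4.3 shows that $Z^{(k)}$ and $Z^{(k-1)}$ have the same distribution. Since $Z^{(0)}$ follows $q$, so does every $Z^{(k)}$.

Each round emits at least one token, so the first $n$ tokens of the decoder are those of $Z^{(n)}$. They therefore follow $q$ for every $n$. ∎

### C.3. The Forward Stage Satisfies the Flow Constraint

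**Proof of Prop. 4.6.** Suppose the scores in layer $t$ satisfy Defn. 4.1, as they do for $t=0$. If $A_t=0$, the next scores and the flows of layer $t$ vanish, and there is nothing to check.

Otherwise $0<A_t\le1$, so each local target is a probability distribution. The scores in Eqn. (4) are nonnegative and determined by $\mathcal D_{t+1}$. For each non-leaf $v\in\mathcal L_t$, they satisfy

$$\sum_{w\in\mathsf{Ch}[v]}\mathsf a_w\,\mathbb 1[X_w=y]=\frac{\mathsf a_v}{A_t}\,\pi_v(y\mid X_{\mathsf{Ch}[v]}).$$

Summing over $y$ and non-leaf $v$, the first inequality in Eqn. (3) gives $\sum_{w\in\mathcal L_{t+1}}\mathsf a_w\le1$. Taking the expectation given $\mathcal D_t$, the second gives

$$\mathsf{flow}_v(y)\le\frac{\mathsf a_v}{A_t}\cdot A_tq_v(y)=\mathsf a_vq_v(y).$$

Leaves have zero flow. By induction on $t$, Defn. 4.1 and Assum. 4.2 hold throughout the tree, and Thm. 4.3 applies. ∎
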